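# Federated Sketching LoRA Revisited: A Short Convergence Proof via a Single Drift Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated sketching LoRA (FSLoRA) lets clients with unequal resources train random submatrices of a shared low-rank adapter. Its convergence theorem, due to Fang et al., describes how the sketching ratios enter the rate. We give a short, self-contained proof in which one scalar, the largest root-mean-square distance of a local iterate from the server model, controls all the errors of a round. The triangle inequality bounds this scalar by a fraction of itself plus known terms, so no drift recursion is needed. The theorem as printed is false for two independent reasons, which we demonstrate by counterexamples. Its last term omits a step-size factor, and its speedup in the number of local steps requires the sketch to be redrawn at each step, as the original proof implicitly assumes. With these two corrections, we obtain the original constants and learning-rate range for arbitrary client ranks, and a sharper second term. The same argument gives a valid rate when the sketch is held for a whole round.

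## 1 Introduction

Low-rank adaptation (LoRA) (Hu et al., 2022) fine-tunes a model by adding a trainable product $\mathbf{BA}$ to frozen weights. Combined with federated averaging (McMahan et al., 2017), it allows clients to train one adapter without pooling their data. Fang et al. (2026) introduced FSLoRA for clients that cannot all afford the same rank. The server keeps $r$ rank-one components, and client $i$ trains $k_i$ of them, chosen at random. The main result of that paper, Theorem 4.4, bounds the average squared gradient of the sketched objective.

**Challenges.** Sketching gives each client its own smoothness constant, proportional to $r/k_i$. The theorem, however, allows only *averages* of these ratios and their squares, both in the rate and in the learning rate. The usual analysis controls a client's drift through that client's own constant, which brings in the *largest* ratio. Moreover, noise and heterogeneity may both grow with the gradient, so the short arguments available for bounded gradients do not apply directly.

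### 1.1 Contributions

Our approach is to compare each client's gradient with the global gradient *at the client's current iterate*. Only the smoothness of the global objective is then needed to return to the server model, so all clients and all local steps obey the same scalar inequality.

- We prove the corrected convergence theorem from three elementary estimates and one descent step (Theorem 3.4). No lemma is imported from Fang et al. or from the theory of local SGD.
- We show that neither correction can be omitted (Propositions 4.1 and 4.2). The printed statement therefore has no proof as it stands.
- We extend the argument to sketches held for a whole round (Theorem A.2). The resulting rate is of order $T^{-1/2}$ uniformly in the number of local steps, and this order is tight.

### 1.2 Related Works

**Analyses of local SGD:** Under bounded stochastic gradients, Stich (2019) and Yu et al. (2019) bound the drift by the number of steps times the step length. Our drift estimate is a self-bounding version of theirs. Absorbing a drift term into the left-hand side is an established device (Wang et al., 2020), also used by Fang et al. Distinguishing global from local smoothness is a theme of Wang et al. (2024). Our descent step is the usual one for biased SGD (Ajalloeian and Stich, 2020), and we tune the learning rate as in Koloskova et al. (2020). What we add is the reduction of all the errors to one radius.

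**Optimization with sketches and masks:** Demidovich et al. (2025) show that the smoothness of a sketched objective is governed by the second moment of the sketch. Proposition A.1 is the Lipschitz-gradient form of that observation. Deng et al. (2025) study federated averaging with random masks. For a different federated LoRA method, Ma et al. (2026) obtain a mask-variance term that local steps do not reduce, and Wang et al. (2026) obtain a similar term for client sampling. Theorem A.2 has the same feature.

## 2 Problem Background

### 2.1 Sketching-based Federated LoRA

Let $\mathbf X=[\mathbf B;\mathbf A]$ with $\mathbf B\in\mathbb R^{m\times r}$ and $\mathbf A\in\mathbb R^{r\times n}$. Client $i\in\{1,\dots,N\}$ has the loss $f_i(\mathbf B,\mathbf A)=\mathbb E_{\xi\sim\mathcal D_i}\ell(\mathbf W_0+\mathbf{BA},\xi)$. Its sketch $\mathbf S$ is uniform on the set $\mathcal S_i$ of $r\times r$ diagonal matrices with $k_i$ diagonal entries equal to $r/k_i$ and the rest zero. Define

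$$
\tilde\ell(\mathbf X,\xi;\mathbf S)=\ell(\mathbf W_0+\mathbf{BSA},\xi),\qquad
\tilde f_i(\mathbf X;\mathbf S)=f_i(\mathbf{BS},\mathbf A),
$$

$$
f_i^{\mathcal S}(\mathbf X)=\mathbb E_{\mathbf S\sim\mathcal S_i}\tilde f_i(\mathbf X;\mathbf S),\qquad
f^{\mathcal S}=\frac1N\sum_{i=1}^N f_i^{\mathcal S}.
$$

Round $t$ of FSLoRA starts from $\mathbf X_i^{t,0}=\mathbf X^t$, takes local steps $h=0,\dots,H-1$, and averages:

$$
\mathbf g_i^{t,h}=\nabla\tilde\ell(\mathbf X_i^{t,h},\xi_i^{t,h};\mathbf S_i^{t,h}),\qquad
\mathbf X_i^{t,h+1}=\mathbf X_i^{t,h}-\gamma\mathbf g_i^{t,h},\qquad
\mathbf X^{t+1}=\frac1N\sum_{i=1}^N\mathbf X_i^{t,H}.
$$

We call the sketches *fresh* if each $\mathbf S_i^{t,h}$ is a new draw, and *held* if one draw $\mathbf S_i^t$ serves for the whole round. Distinct draws of sketches and samples are independent. The two schedules coincide if $H=1$ or if all $k_i=r$.

### 2.2 Why Not Reuse an Existing Proof?

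**The FSLoRA analysis (Fang et al., 2026)** uses four preliminary lemmas, a three-part smoothness proposition, and three coupled error terms. One of these is a weighted double sum of squared drifts, which is split again into mean and noise. Three of its steps need repair.

1. The algorithm holds its sketches, but the proof treats $\mathbf g_i^{t,h}$ as conditionally unbiased for $\nabla f_i^{\mathcal S}(\mathbf X_i^{t,h})$. This is a property of fresh sketches.
2. The final tuning accounts for only one of the three upper limits on the learning rate.
3. The drift estimate produces weights $r^4/k_i^4$, which are absorbed as if they were $r^2/k_i^2$.

The first two affect the statement. The third does not arise in our proof.

**General local SGD analyses** unroll a per-step drift recursion (Karimireddy et al., 2020), combine a virtual averaged iterate with a consensus recursion (Koloskova et al., 2020), or split and absorb sums of squared drifts (Wang et al., 2020). They use a common smoothness constant, which here would be $L\max_i r/k_i$. Thus they need more work on the drift than the single inequality (6b) below, and they do not directly give the claimed dependence on the ranks.

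## 3 Analysis

**Notations:** We write $\|\cdot\|$ for the Frobenius norm and let $f^*$ be a lower bound on $f^{\mathcal S}$. Set

$$
\mathcal F_0=f^{\mathcal S}(\mathbf X^0)-f^*,\qquad
\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f^{\mathcal S}(\mathbf X^t)\|^2 .
$$

We take $\mathcal F_0>0$, since otherwise $\mathbf X^0$ is optimal. As usual, gradients commute with expectations over $\xi$, and a positive number divided by zero is $+\infty$.

**Assumption 3.1.** For the learning rates under consideration, all local and global iterates lie in a bounded convex set $\mathcal C$. Each $f_i$ is differentiable, and for each $\mathbf S\in\mathcal S_i$ its gradient is $L$-Lipschitz on $\{(\mathbf{BS},\mathbf A):[\mathbf B;\mathbf A]\in\mathcal C\}$.

**Assumption 3.2.** For all $i$ and $\mathbf X\in\mathcal C$, with $\xi\sim\mathcal D_i$ and $\mathbf S\sim\mathcal S_i$, the gradient $\nabla\tilde\ell(\mathbf X,\xi;\mathbf S)$ has mean $\nabla f_i^{\mathcal S}(\mathbf X)$, and

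$$
\mathbb E\|\nabla\tilde\ell(\mathbf X,\xi;\mathbf S)-\nabla f_i^{\mathcal S}(\mathbf X)\|^2\le\rho\|\nabla f_i^{\mathcal S}(\mathbf X)\|^2+\sigma^2 .
$$

**Assumption 3.3.** For all $i$ and $\mathbf X\in\mathcal C$,

$$
\|\nabla f_i^{\mathcal S}(\mathbf X)-\nabla f^{\mathcal S}(\mathbf X)\|^2\le c_h\|\nabla f^{\mathcal S}(\mathbf X)\|^2+\delta_h^2 .
$$

These are Assumptions 4.1–4.3 of Fang et al. with the domains made explicit. Their proof also applies smoothness along segments and at the sketched points $(\mathbf{BS},\mathbf A)$, which are the points where the algorithm evaluates $f_i$. Put

$$
\bar L=\frac LN\sum_{i=1}^N\frac r{k_i},\qquad
\widetilde L=\frac LN\sum_{i=1}^N\frac{r^2}{k_i^2},\qquad
\sigma_\rho^2=\sigma^2+3(\rho+1)\delta_h^2,
$$

$$
c=(\rho+1)(c_h+1),\qquad
\eta_0=\min\Big\{\frac{N}{24\rho(c_h+1)\bar L},\ \frac1{8\sqrt{c\widetilde LL}},\ 1\Big\}.
$$

Their Theorem 4.4, which writes $\sigma_h$ for $\delta_h$, asserts that some $\gamma\le\eta_0/H$ gives

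$$
\mathcal G_T\le8\sqrt{\frac{\bar L\mathcal F_0\sigma_\rho^2}{NTH}}+10(\widetilde LL)^{1/3}\Big(\frac{\mathcal F_0\sigma_\rho}T\Big)^{2/3}+\frac{4\mathcal F_0}T. \tag{1}
$$

The corrected statement is the following.

**Theorem 3.4 (Convergence of FSLoRA).** *Let Assumptions 3.1–3.3 hold and let the sketches be fresh. For all $T,H\ge1$ there is a learning rate $0<\gamma\le\eta_0/H$ such that*

$$
\mathcal G_T\le8\sqrt{\frac{\bar L\mathcal F_0\sigma_\rho^2}{NTH}}+10\,\bar L^{2/3}\Big(\frac{\mathcal F_0\sigma_\rho}T\Big)^{2/3}+\frac{4\mathcal F_0}{\eta_0T}. \tag{2}
$$

*The last term can be deleted if $\bar L^2\sigma_\rho^2\eta_0^3\,T\ge\mathcal F_0$.*

**Technical highlights of Theorem 3.4:** Let $G$ be the gradient norm at the start of a round, and let $R$ be $\bar L$ times the largest root-mean-square drift in that round. At every local iterate, the global gradient has root-mean-square norm at most $G+R$. This bounds the length of every local step, and adding the lengths gives

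$$
R\le\tfrac15(G+R)+\gamma H\bar L\sigma_\rho .
$$

This is the entire drift analysis. The bias of the round is at most $R$, and its noise is controlled by $G+R$. The complete proof is in Appendices A.1–A.3.

**Discussion:** By Cauchy–Schwarz, $\bar L^2\le\widetilde LL$, with equality only when all ranks agree. Hence (2) has the same first term as (1), and a second term that is smaller whenever the ranks differ. For fresh sketches, (1) follows exactly as printed if $\eta_0=1$, which is the case covered by the original tuning. It also follows for all sufficiently large $T$ if $\sigma_\rho>0$.

**Remark 3.5 (Splitting the Sketch).** One may also write $\mathbf{BSA}=(\mathbf{BS}^{1/2})(\mathbf S^{1/2}\mathbf A)$. If the smoothness in Assumption 3.1 is assumed at the points $(\mathbf{BS}^{1/2},\mathbf S^{1/2}\mathbf A)$ instead, Theorem 3.4 holds with $L$ in place of both $\bar L$ and $\widetilde L$. See Appendix A.3.

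## 4 Necessity of the Corrections

We examine the two corrections separately. Both proofs are in Appendix A.4.

**Impact of the step-size factor:** Without noise, (1) claims a bound that does not depend on smoothness. This fails even for one client and no sketching.

**Proposition 4.1.** *For every $L>0$ there is an instance satisfying Assumptions 3.1–3.3, with $N=r=k_1=1$ and $\sigma_\rho=0$, such that $\mathcal G_T\ge 4L\mathcal F_0/(3T)$ for all $T$, $H$ and $0<\gamma\le\eta_0/H$. In particular, (1) fails when $L>3$.*

**Impact of holding the sketch:** Local steps average out the sampling noise, but they cannot average out a sketch that is drawn only once.

**Proposition 4.2.** *There is an instance satisfying Assumptions 3.1–3.3, with constants independent of $T$, $H$ and $\gamma$, on which held sketches give $\mathcal G_T\ge1/(8\sqrt T)$ for all $T$, $H$ and $0<\gamma\le1$.*

For $H=T$, the right-hand sides of (1) and (2) are $O(T^{-2/3})$. Neither can therefore hold in general for held sketches, even after multiplication by a constant. Appendix A.5 gives a bound that does.

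## 5 Conclusion

Applying the dissimilarity assumption at the local iterates reduces the analysis of FSLoRA to one self-bounding radius. This yields the corrected theorem with its original constants, and it covers held sketches with little additional work.

## Limitations

We prove (2) rather than (1), because (1) is false in general. Like the original result, ours assumes bounded iterates and concerns the sketched objective. Finer analyses of local SGD gain a factor $1/H$ on the sampling variance inside the $T^{-2/3}$ term, which neither (1) nor (2) contains. For held sketches, the constant $K$ in Theorem A.2 may be large unless the variance is controlled for each sketch separately.

# Appendix

## A Proof of the Theoretical Results

### A.1 Preliminaries

Let $\mathbb E_t$ denote expectation given everything before round $t$. The norm $\|\mathbf Z\|_t=(\mathbb E_t\|\mathbf Z\|^2)^{1/2}$ obeys the triangle inequality.

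Assumption 3.3 gives $\|\nabla f_i^{\mathcal S}\|^2\le2(c_h+1)\|\nabla f^{\mathcal S}\|^2+2\delta_h^2$ on $\mathcal C$. Hence, by Assumption 3.2, a stochastic gradient $\mathbf g$ of client $i$ at any $\mathbf Y\in\mathcal C$ satisfies

$$
\mathbb E\|\mathbf g-\nabla f_i^{\mathcal S}(\mathbf Y)\|^2\le2\rho(c_h+1)\|\nabla f^{\mathcal S}(\mathbf Y)\|^2+\sigma_\rho^2, \tag{3}
$$

$$
\mathbb E\|\mathbf g\|^2\le2c\,\|\nabla f^{\mathcal S}(\mathbf Y)\|^2+\sigma_\rho^2. \tag{4}
$$

Write $\eta=\gamma H$. Since $\bar L^2\le\widetilde LL$ and $\sqrt2/8<1/5$, every $\eta\le\eta_0$ satisfies

$$
\bar L\eta\le\frac12,\qquad \bar L\eta\sqrt{2c}\le\frac15,\qquad \frac{2\rho(c_h+1)\bar L\eta}N\le\frac1{12}. \tag{5}
$$

### A.2 Proof of Theorem 3.4

We need one fact about sketching, proved in Appendix A.3.

**Proposition A.1.** *On $\mathcal C$, the gradient $\nabla f_i^{\mathcal S}$ is $(Lr/k_i)$-Lipschitz. Consequently, $\nabla f^{\mathcal S}$ is $\bar L$-Lipschitz.*

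Fix $0<\eta\le\eta_0$ and a round $t$. Put $\alpha=\bar L\sigma_\rho$, $\beta=\bar L\sigma_\rho^2/(NH)$, and

$$
G=\|\nabla f^{\mathcal S}(\mathbf X^t)\|,\qquad R=\bar L\max_{i,\ 0\le h<H}\|\mathbf X_i^{t,h}-\mathbf X^t\|_t .
$$

The radius $R$ is finite because $\mathcal C$ is bounded. By Proposition A.1, $\|\nabla f^{\mathcal S}(\mathbf X_i^{t,h})\|_t\le G+R$ for all $i$ and $h<H$.

**Three estimates.** We have $\mathbf X^{t+1}=\mathbf X^t-\eta(\mathbf V+\mathbf Z)$, where

$$
\mathbf V=\frac1{NH}\sum_{i,h}\nabla f_i^{\mathcal S}(\mathbf X_i^{t,h}),\qquad
\mathbf Z=\frac1{NH}\sum_{i,h}\big(\mathbf g_i^{t,h}-\nabla f_i^{\mathcal S}(\mathbf X_i^{t,h})\big).
$$

Since the sketches are fresh, each summand of $\mathbf Z$ has mean zero given all earlier draws, and (3) and (4) hold conditionally at $\mathbf Y=\mathbf X_i^{t,h}$. In particular, $\mathbb E_t\mathbf Z=0$ and the summands of $\mathbf Z$ are orthogonal. We obtain

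$$
\|\mathbf V-\nabla f^{\mathcal S}(\mathbf X^t)\|_t\le\frac1{NH}\sum_{i,h}\frac{Lr}{k_i}\|\mathbf X_i^{t,h}-\mathbf X^t\|_t\le R, \tag{6a}
$$

$$
R\le\bar L\eta\max_{i,h}\|\mathbf g_i^{t,h}\|_t\le\bar L\eta\big(\sqrt{2c}\,(G+R)+\sigma_\rho\big)\le\tfrac15(G+R)+\alpha\eta, \tag{6b}
$$

$$
\bar L\eta\|\mathbf Z\|_t^2\le\frac{\bar L\eta}{NH}\big(2\rho(c_h+1)(G+R)^2+\sigma_\rho^2\big)\le\tfrac1{12}(G+R)^2+\beta\eta. \tag{6c}
$$

Estimate (6a) uses Proposition A.1. Estimate (6b) adds the lengths of at most $H$ steps and then uses (4) and (5). Estimate (6c) uses orthogonality, (3) and (5).

**Descent.** Smoothness on the convex set $\mathcal C$, together with $\mathbb E_t\mathbf Z=0$ and $\|\mathbf V+\mathbf Z\|^2\le2\|\mathbf V\|^2+2\|\mathbf Z\|^2$, gives

$$
\begin{aligned}
\frac{\mathbb E_tf^{\mathcal S}(\mathbf X^{t+1})-f^{\mathcal S}(\mathbf X^t)}\eta
&\le-\mathbb E_t\langle\nabla f^{\mathcal S}(\mathbf X^t),\mathbf V\rangle+\bar L\eta\|\mathbf V\|_t^2+\bar L\eta\|\mathbf Z\|_t^2\\
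&\le-\tfrac12G^2+\tfrac12\|\mathbf V-\nabla f^{\mathcal S}(\mathbf X^t)\|_t^2+\bar L\eta\|\mathbf Z\|_t^2\\
&\le-\tfrac13G^2+\tfrac23R^2+\beta\eta\\
&\le-\tfrac14G^2+\beta\eta+\tfrac{25}{12}\alpha^2\eta^2 .
\end{aligned}
$$

The second line uses $\bar L\eta\le\frac12$ and completes the square. The third uses (6a), (6c) and $(G+R)^2\le2G^2+2R^2$. For the fourth, (6b) rearranges to $R\le(G+5\alpha\eta)/4$, so $R^2\le(G^2+25\alpha^2\eta^2)/8$. Taking expectations and summing over $t<T$ yields

$$
\mathcal G_T\le\frac{4\mathcal F_0}{\eta T}+4\beta\eta+\frac{25}3\alpha^2\eta^2. \tag{7}
$$

**Learning rate.** Choose $\eta=\min\{\eta_0,\eta_1,\eta_2\}$ with

$$
\eta_1=\Big(\frac{\mathcal F_0}{\beta T}\Big)^{1/2},\qquad \eta_2=\frac35\Big(\frac{\mathcal F_0}{\alpha^2T}\Big)^{1/3}.
$$

In (7), use $1/\eta\le1/\eta_0+1/\eta_1+1/\eta_2$ in the first term, $\eta\le\eta_1$ in the second, and $\eta\le\eta_2$ in the third. (If $\sigma_\rho=0$, the second and third terms vanish and $\eta=\eta_0$.) This gives

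$$
\mathcal G_T\le8\sqrt{\frac{\beta\mathcal F_0}T}+\Big(\frac{20}3+3\Big)\Big(\frac{\alpha\mathcal F_0}T\Big)^{2/3}+\frac{4\mathcal F_0}{\eta_0T}, \tag{8}
$$

which implies (2). If $\alpha^2\eta_0^3T\ge\mathcal F_0$, then $\eta_2\le\eta_0$, so $1/\eta\le1/\eta_1+1/\eta_2$ and the last term does not appear. ∎

### A.3 Proof of Proposition A.1

Let $D_{\mathbf S}$ be the linear map $[\mathbf B;\mathbf A]\mapsto[\mathbf{BS};\mathbf A]$, so that $\tilde f_i(\mathbf X;\mathbf S)=f_i(D_{\mathbf S}\mathbf X)$. Each diagonal entry of $\mathbf S$ is nonzero with probability $k_i/r$. Thus $\mathbb E\mathbf S^2=(r/k_i)\mathbf I$, and $\mathbb E\|D_{\mathbf S}\mathbf U\|^2\le(r/k_i)\|\mathbf U\|^2$ for every $\mathbf U$. For $\mathbf X,\mathbf Y\in\mathcal C$ and $\|\mathbf U\|=1$, the chain rule and Cauchy–Schwarz give

$$
\begin{aligned}
\langle\nabla f_i^{\mathcal S}(\mathbf X)-\nabla f_i^{\mathcal S}(\mathbf Y),\mathbf U\rangle
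&=\mathbb E\langle\nabla f_i(D_{\mathbf S}\mathbf X)-\nabla f_i(D_{\mathbf S}\mathbf Y),D_{\mathbf S}\mathbf U\rangle\\
&\le L\,\mathbb E\big[\|D_{\mathbf S}(\mathbf X-\mathbf Y)\|\,\|D_{\mathbf S}\mathbf U\|\big]\le\frac{Lr}{k_i}\|\mathbf X-\mathbf Y\|.
\end{aligned}
$$

Maximizing over $\mathbf U$ proves the first claim, and averaging over $i$ proves the second. ∎

For Remark 3.5, take $D_{\mathbf S}\mathbf X=[\mathbf{BS}^{1/2};\mathbf S^{1/2}\mathbf A]$ instead. Since $\mathbb E\mathbf S=\mathbf I$, we have $\mathbb E\|D_{\mathbf S}\mathbf U\|^2=\|\mathbf U\|^2$. The same display makes every $\nabla f_i^{\mathcal S}$ $L$-Lipschitz, and Appendix A.2 applies with $L$ replacing $Lr/k_i$, $\bar L$ and $\widetilde L$.

### A.4 Proofs of Propositions 4.1 and 4.2

**Proof of Proposition 4.1.** Take scalar factors $b,a$, with $\mathbf W_0=0$, $\ell(w)=Lw^2/6$ and $\mathbf X^0=(1,1)$. Then $f^{\mathcal S}=f_1=Lb^2a^2/6$ has minimum $f^*=0$, so $\mathcal F_0=L/6$. Its Hessian is

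$$
\frac L3\begin{pmatrix}a^2&2ab\\2ab&b^2\end{pmatrix},
$$

which has operator norm at most $L$ on $\mathcal C=[0,1]^2$. A step multiplies $b$ by $1-\gamma La^2/3$ and $a$ by $1-\gamma Lb^2/3$. Since $\gamma L\le1/8$, the iterates stay in $\mathcal C$. Assumptions 3.2 and 3.3 hold with $\rho=1$ and $c_h=\sigma=\delta_h=0$. The term $t=0$ alone gives

$$
\mathcal G_T\ge\frac{\|\nabla f^{\mathcal S}(1,1)\|^2}T=\frac{2L^2}{9T}=\frac{4L\mathcal F_0}{3T}.\qquad∎
$$

**Proof of Proposition 4.2.** Take $m=n=1$, $N=r=2$, $k_1=k_2=1$ and $\mathbf W_0=0$. Each client has one sample, $\xi_1=1$ and $\xi_2=3$. Let $\ell(w,\xi)=(\sqrt{w/2}-\xi)^2$ for $w\ge1$, extended to a smooth nonnegative function of $w\in\mathbb R$. Let $\mathcal C=[1,3]^4$, and start with all four entries equal to $3$. On $\mathcal C$, the sketch selecting component $j$ gives $\tilde\ell=(\sqrt{b_ja_j}-\xi)^2$, and therefore

$$
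f^{\mathcal S}=1+\tfrac12\sum_{j=1}^2\big(\sqrt{b_ja_j}-2\big)^2 .
$$

If $b_j=a_j=x$, a step of client $i$ on component $j$ sends both entries to $(1-\gamma)x+\gamma\xi_i$. Thus, for $\gamma\le1$, all iterates stay in $\mathcal C$ and satisfy $b_j=a_j$. By smoothness and compactness, the assumptions hold with $\rho=1$, $c_h=0$, and finite $L,\sigma,\delta_h$ independent of $T,H,\gamma$. One may take $L$ valid on all of $[0,6]^4$, which contains both $\mathcal C$ and its sketched images.

Put $u_j=b_j-2$. At the iterates, $\|\nabla f^{\mathcal S}\|^2=(u_1^2+u_2^2)/2$. By symmetry, $\mathbb E\|\nabla f^{\mathcal S}(\mathbf X^t)\|^2$ equals $v_t:=\mathbb E(u_1^t)^2$, and $v_0=1$.

Let $q=1-(1-\gamma)^H\in(0,1]$. In one round, component $1$ is selected by neither client, by both, by client 1 only, or by client 2 only, each with probability $1/4$. Its value $u$ becomes, respectively,

$$
u,\qquad(1-q)u,\qquad(1-\tfrac q2)u-\tfrac q2,\qquad(1-\tfrac q2)u+\tfrac q2 .
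$$

Averaging the squares gives

$$
v_{t+1}=\big(1-q+\tfrac38q^2\big)v_t+\tfrac18q^2\ge(1-q)v_t+\tfrac18q^2 .
$$

By induction, $v_t\ge q/8$ and $v_t\ge(1-q)^t$. We finish with the usual split into large and small steps. If $q\ge T^{-1/2}$, the first bound gives $\mathcal G_T\ge1/(8\sqrt T)$. Otherwise the second gives

$$
\mathcal G_T\ge\frac1T\sum_{t=0}^{T-1}(1-T^{-1/2})^t\ge\frac{1-e^{-\sqrt T}}{\sqrt T}\ge\frac1{8\sqrt T}.\qquad∎
$$

### A.5 Extension to Held Sketches

Let $K\ge1$ and $\omega\ge0$ be such that, for all $i$ and $\mathbf Y\in\mathcal C$,

$$
\max_{\mathbf S\in\mathcal S_i}\mathbb E_\xi\|\nabla\tilde\ell(\mathbf Y,\xi;\mathbf S)\|^2\le K\big(2c\|\nabla f^{\mathcal S}(\mathbf Y)\|^2+\sigma_\rho^2\big), \tag{9}
$$

$$
\mathbb E_{\mathbf S}\|\nabla\tilde f_i(\mathbf Y;\mathbf S)-\nabla f_i^{\mathcal S}(\mathbf Y)\|^2\le2c\|\nabla f^{\mathcal S}(\mathbf Y)\|^2+\omega^2. \tag{10}
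$$

These are not additional assumptions. By (4), $K=\max_i|\mathcal S_i|=\max_i\binom r{k_i}$ always works. By (3) and Jensen's inequality, so does $\omega=\sigma_\rho$. If the inequality in Assumption 3.2 holds for each fixed sketch, one may take $K=2$. If all $k_i=r$, one may take $K=1$ and $\omega=0$.

**Theorem A.2.** *Let Assumptions 3.1–3.3 hold, let the sketches be held, and set*

$$
\eta_0'=\min\Big\{\frac N{24c(1+K/H)\bar L},\ \frac1{8\sqrt{Kc}\,\widetilde L},\ 1\Big\}.
$$

*For all $T,H\ge1$ there is a learning rate $0<\gamma\le\eta_0'/H$ such that*

$$
\mathcal G_T\le8\sqrt{\frac{\bar L\mathcal F_0}{NT}\Big(\omega^2+\frac{K\sigma_\rho^2}H\Big)}+10\Big(\frac{\sqrt K\,\widetilde L\mathcal F_0\sigma_\rho}T\Big)^{2/3}+\frac{4\mathcal F_0}{\eta_0'T}.
$$

*Proof.* Let $0<\eta\le\eta_0'$, keep $G$ as before, and redefine

$$
R=\widetilde L\max_{i,\ 0\le h<H}\|\mathbf X_i^{t,h}-\mathbf X^t\|_t,\qquad
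\alpha=\sqrt K\,\widetilde L\sigma_\rho,\qquad
\beta=\frac{\bar L}N\Big(\omega^2+\frac{K\sigma_\rho^2}H\Big).
$$

Since $\bar L\le\widetilde L$, we still have $\bar L\eta\le\frac12$ and $\|\nabla f^{\mathcal S}(\mathbf X_i^{t,h})\|_t\le G+R$. Now $\mathbf X^{t+1}=\mathbf X^t-\eta(\mathbf V+\mathbf Z)$ with

$$
\mathbf V=\nabla f^{\mathcal S}(\mathbf X^t)+\frac1{NH}\sum_{i,h}\big(\nabla\tilde f_i(\mathbf X_i^{t,h};\mathbf S_i^t)-\nabla\tilde f_i(\mathbf X^t;\mathbf S_i^t)\big),
$$

$$
\mathbf Z=\frac1N\sum_i\big(\nabla\tilde f_i(\mathbf X^t;\mathbf S_i^t)-\nabla f_i^{\mathcal S}(\mathbf X^t)\big)+\frac1{NH}\sum_{i,h}\big(\mathbf g_i^{t,h}-\nabla\tilde f_i(\mathbf X_i^{t,h};\mathbf S_i^t)\big).
$$

The map $[\mathbf B;\mathbf A]\mapsto[\mathbf{BS};\mathbf A]$ has operator norm $r/k_i$, so $\nabla\tilde f_i(\cdot;\mathbf S)$ is $(Lr^2/k_i^2)$-Lipschitz on $\mathcal C$. Hence $\|\mathbf V-\nabla f^{\mathcal S}(\mathbf X^t)\|_t\le R$. Adding step lengths and using (9) gives

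$$
R\le\widetilde L\eta\sqrt K\big(\sqrt{2c}\,(G+R)+\sigma_\rho\big)\le\tfrac15(G+R)+\alpha\eta .
$$

Reveal the sketches first and then the samples in order. Each of the $N+NH$ summands of $\mathbf Z$ has conditional mean zero, so $\mathbb E_t\mathbf Z=0$ and the summands are orthogonal. By (9) and (10),

$$
\bar L\eta\|\mathbf Z\|_t^2\le\bar L\eta\Big(\frac{2cG^2+\omega^2}N+\frac{K\big(2c(G+R)^2+\sigma_\rho^2\big)}{NH}\Big)\le\tfrac1{12}(G+R)^2+\beta\eta .
$$

These are the conclusions of (6a)–(6c). The descent and learning-rate steps of Appendix A.2 therefore apply unchanged and give (8) with $\eta_0'$ in place of $\eta_0$, which proves the claim. ∎

This bound is $O(T^{-1/2})$ uniformly in $H$, matching the order of the lower bound in Proposition 4.2.
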